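# A short proof of the convergence bounds for the primal–dual fast gradient method with a model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyurin's adaptive fast gradient method with a $(\delta,L)$-model recovers a dual solution by averaging the Lagrange multipliers of its auxiliary problems. We give a short, self-contained proof of both of its convergence bounds, with the original constants. The idea is to place one number, the average optimal value of the auxiliary problems, between the two sides of each bound. Each comparison with this number then follows from the definition of convexity on one segment. No subgradients, three-point identity or complementary slackness are needed. The same argument covers the non-accelerated method. We also correct the scaling of the multipliers in the arXiv version of the fast method.

**Keywords:** primal–dual method, fast gradient method, inexact model, duality gap.

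## Introduction

A minimization method is called primal–dual if its run also yields an approximate solution of the dual problem [Nesterov, 2009]. Tyurin [2020] constructed a gradient method and a fast gradient method of this kind for convex problems with functional constraints. Both access the objective through a $(\delta,L)$-model [Gasnikov, Tyurin, 2019], which extends the $(\delta,L)$-oracle [Devolder et al., 2014] and covers smooth, composite and Hölder-smooth problems.

The only proof of Tyurin's bounds that we know follows the standard analysis of Bregman proximal methods [Auslender, Teboulle, 2006; Tseng, 2008; Stonyakin et al., 2021]. It starts from the three-point lemma [Chen, Teboulle, 1993] and inserts the multipliers through the optimality conditions of the auxiliary problem. Related duality gap bounds, for linear and composite models, have been derived from conjugate functions and a subgradient optimality condition [Gutman, Peña, 2018].

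In this paper a single application of convexity replaces the three-point lemma and the optimality conditions. The dual part of the argument becomes one lemma that does not depend on the method, and the analysis of the fast method becomes one chain of inequalities without multipliers.

Several ingredients are borrowed. The chain of inequalities is the usual acceleration step [Auslender, Teboulle, 2006; Tseng, 2008]. Passing to a limit along a segment is the textbook way to obtain optimality conditions for composite problems [Nesterov, 2018], and directional derivatives are used for the three-point lemma in [Aubin-Frankowski et al., 2022]. The division into two halves is in the spirit of estimate sequences [Nesterov, 2018] and of reductions to online learning [Wang, Abernethy, 2018; Cutkosky, 2019]. Our contribution is to apply the segment argument directly to the zero duality gap of the auxiliary problem, which removes the intermediate statements.

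## Primal–dual method

Let $\widetilde Q\subset\mathbb R^n$ be a convex set, let $f,f_1,\dots,f_m:\widetilde Q\to\mathbb R$ be convex functions, and put $F=(f_1,\dots,f_m)^T$. The problem is

$$
f(x)\to\min_{x\in Q},\qquad Q=\{x\in\widetilde Q:\ F(x)\le 0\}. \tag{1}
$$

**Definition 1.** A *prox-function* is a function $d:\widetilde Q\to\mathbb R$ that is 1-strongly convex with respect to a norm $\|\cdot\|$. At a point $y$ where $d$ is differentiable, its *Bregman divergence* is
$$V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle .$$

Strong convexity and differentiability give, respectively,

$$
V(x,y)\ge\tfrac12\|x-y\|^2,\qquad V\big(y+t(x-y),\,y\big)=o(t)\quad(t\downarrow0). \tag{2}
$$

**Definition 2.** A *$(\delta,L)$-model* of $f$ at $y$ consists of a number $f_\delta(y)$ and a convex function $\psi_\delta(\cdot,y)$ on $\widetilde Q$ such that $\psi_\delta(y,y)=0$ and

$$
0\le f(x)-f_\delta(y)-\psi_\delta(x,y)\le\tfrac L2\|x-y\|^2+\delta . \tag{3}
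$$

The left inequality is required for $x\in\widetilde Q$, and the right one for $x\in Q$.

Setting $x=y\in Q$ gives

$$
f(y)\le f_\delta(y)+\delta. \tag{4}
$$

The problem dual to (1) is

$$
g(z)=\sup_{x\in\widetilde Q}\big[-f(x)-\langle z,F(x)\rangle\big]\to\min_{z\in\mathbb R^m_+}. \tag{5}
$$

We write $x(z)$ for a point at which this supremum is attained.

**Definition 3.** The notation $(u,z)=\operatorname{argdual}(p,F)$ means that $u$ minimizes $p$ over $Q$ and $z$ solves the corresponding dual problem. As in [Tyurin, 2020], strong duality is assumed, so that

$$
u\in Q,\qquad z\ge0,\qquad p(u)\le p(x)+\langle z,F(x)\rangle\quad\forall x\in\widetilde Q. \tag{6}
$$

We consider any run of the algorithms below that has completed $N\ge1$ steps. In particular, the requested models and argdual pairs exist, and $d$ is differentiable at the points that serve as second arguments of $V$. Steps are numbered from 1, so step $k$ uses the accuracy $\delta_{k-1}$.

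> **Algorithm 1** (primal–dual gradient method [Tyurin, 2020]).
>
> **Input:** $x_0\in\widetilde Q$, $L_0>0$, $\{\delta_k\}_{k\ge0}$. Set $A_0=0$.
>
> **Step $k=1,2,\dots$** For $L_k=L_{k-1}/2,\ L_{k-1},\ 2L_{k-1},\dots$ in turn, compute
> $$\alpha_k=1/L_k,\qquad A_k=A_{k-1}+\alpha_k,\qquad M_k(x)=f_{\delta_{k-1}}(x_{k-1})+\psi_{\delta_{k-1}}(x,x_{k-1}),$$
> $$(x_k,z_k)=\operatorname{argdual}\big(M_k+L_kV(\cdot,x_{k-1}),\,F\big),$$
> until
> $$f_{\delta_{k-1}}(x_k)\le M_k(x_k)+\tfrac{L_k}2\|x_k-x_{k-1}\|^2+\delta_{k-1}. \tag{7}$$
>
> **Output:** $\bar x_N=\frac1{A_N}\sum_{k=1}^N\alpha_kx_k$ and $\bar z_N=\frac1{A_N}\sum_{k=1}^N\alpha_kz_k$.

The next lemma contains everything that concerns the multipliers, for both methods.

**Lemma 1.** *Let $M_1,\dots,M_N$ be convex functions with $M_k\le f$ on $\widetilde Q$, let $\alpha_k>0$, and let*

$$
(u_k,z_k)=\operatorname{argdual}\big(M_k+\tfrac1{\alpha_k}V(\cdot,u_{k-1}),\,F\big),\qquad v_k=M_k(u_k)+\tfrac1{\alpha_k}V(u_k,u_{k-1}).
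$$

*Put $A_N=\sum_k\alpha_k$, $\bar z_N=\frac1{A_N}\sum_k\alpha_kz_k$ and $\bar v_N=\frac1{A_N}\sum_k\alpha_kv_k$. Then*

$$
\bar v_N\le\frac1{A_N}\sum_{k=1}^N\alpha_kM_k(x)+\langle\bar z_N,F(x)\rangle+\frac{V(x,u_0)}{A_N}\qquad\forall x\in\widetilde Q. \tag{8}
$$

*If $V(x(\bar z_N),u_0)\le R^2$, then also*

$$
\bar v_N+g(\bar z_N)\le R^2/A_N. \tag{9}
$$

*Proof.* The function

$$
h_k(x)=\alpha_k\big(M_k(x)+\langle z_k,F(x)\rangle-v_k\big)+V(x,u_{k-1})-V(x,u_k)
$$

is convex, because $z_k\ge0$ and $d(x)$ cancels in the last two terms. Also $h_k(u_k)=\alpha_k\langle z_k,F(u_k)\rangle\le0$. Apply (6) at the point $w=u_k+t(x-u_k)$, $0<t\le1$, and then use convexity and (2):

$$
0\le h_k(w)+V(w,u_k)\le t\,h_k(x)+o(t). \tag{10}
$$

Dividing by $t$ and letting $t\downarrow0$ gives $h_k(x)\ge0$.

In the sum $\sum_kh_k(x)\ge0$ the divergences telescope to $V(x,u_0)-V(x,u_N)\le V(x,u_0)$. This proves (8). For (9), take $x=x(\bar z_N)$ in (8) and use $M_k\le f$. ∎

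For each method it remains to show that the objective at the output is at most $\bar v_N$, up to the errors of the model.

**Theorem 1.** *The output of Algorithm 1 satisfies*

$$
f(\bar x_N)\le\inf_{x\in\widetilde Q}\left[\frac1{A_N}\sum_{k=1}^N\frac{M_k(x)}{L_k}+\langle\bar z_N,F(x)\rangle+\frac{V(x,x_0)}{A_N}\right]+\frac2{A_N}\sum_{k=1}^N\frac{\delta_{k-1}}{L_k}.
$$

*If $V(x(\bar z_N),x_0)\le R^2$, then*

$$
f(\bar x_N)+g(\bar z_N)\le\frac{R^2}{A_N}+\frac2{A_N}\sum_{k=1}^N\frac{\delta_{k-1}}{L_k}.
$$

*Proof.* Lemma 1 applies with $u_k=x_k$. By (4), (7) and (2), $f(x_k)\le v_k+2\delta_{k-1}$. Average with the weights $\alpha_k/A_N$, use the convexity of $f$, and apply (8) and (9). ∎

## Fast primal–dual method

> **Algorithm 2** (fast primal–dual gradient method [Tyurin, 2020]; see Remark 1 on the scaling of $z_k$).
>
> **Input:** $x_0\in\widetilde Q$, $L_0>0$, $\{\delta_k\}_{k\ge0}$. Set $u_0=x_0$, $A_0=0$.
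>
> **Step $k=1,2,\dots$** For $L_k=L_{k-1}/2,\ L_{k-1},\ 2L_{k-1},\dots$ in turn, find $\alpha_k>0$ and $A_k$ from
> $$A_k=A_{k-1}+\alpha_k=L_k\alpha_k^2, \tag{11}$$
> and compute
> $$y_k=\frac{A_{k-1}x_{k-1}+\alpha_ku_{k-1}}{A_k},\qquad M_k(x)=f_{\delta_{k-1}}(y_k)+\psi_{\delta_{k-1}}(x,y_k),$$
> $$(u_k,z_k)=\operatorname{argdual}\big(M_k+\tfrac1{\alpha_k}V(\cdot,u_{k-1}),\,F\big),\qquad x_k=\frac{A_{k-1}x_{k-1}+\alpha_ku_k}{A_k}, \tag{12}$$
> until
> $$f_{\delta_{k-1}}(x_k)\le M_k(x_k)+\tfrac{L_k}2\|x_k-y_k\|^2+\delta_{k-1}. \tag{13}$$
>
> **Output:** $x_N$ and $\bar z_N=\frac1{A_N}\sum_{k=1}^N\alpha_kz_k$.

For $k\ge1$ the point $x_k$ is a convex combination of $u_1,\dots,u_k$, so it lies in $Q$. We now prove the main theorem of [Tyurin, 2020].

**Theorem 2.** *The output of Algorithm 2 satisfies*

$$
f(x_N)\le\inf_{x\in\widetilde Q}\left[\frac1{A_N}\sum_{k=1}^N\alpha_k\big(f_{\delta_{k-1}}(y_k)+\psi_{\delta_{k-1}}(x,y_k)\big)+\langle\bar z_N,F(x)\rangle+\frac{V(x,u_0)}{A_N}\right]+\frac2{A_N}\sum_{k=1}^NA_k\delta_{k-1}.
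$$

*If $V(x(\bar z_N),x_0)\le R^2$, then*

$$
f(x_N)+g(\bar z_N)\le\frac{R^2}{A_N}+\frac2{A_N}\sum_{k=1}^NA_k\delta_{k-1}.
$$

*Proof.* Since $x_k-y_k=\frac{\alpha_k}{A_k}(u_k-u_{k-1})$, relations (4), (13) and (11) give the first inequality in the chain

$$
\begin{aligned}
A_kf(x_k)-2A_k\delta_{k-1}&\le A_kM_k(x_k)+\tfrac12\|u_k-u_{k-1}\|^2\\
&\le A_{k-1}M_k(x_{k-1})+\alpha_kM_k(u_k)+V(u_k,u_{k-1})\\
&\le A_{k-1}f(x_{k-1})+\alpha_kv_k .
\end{aligned} \tag{14}
$$

The second follows from the convexity of $M_k$ and (2), and the third from $M_k\le f$. Summing over $k$ and using $A_0=0$, we get

$$
f(x_N)\le\bar v_N+\frac2{A_N}\sum_{k=1}^NA_k\delta_{k-1}.
$$

Now apply (8) and (9). ∎

## Analysis of the results

**Rates.** Suppose that $\delta_{k-1}\le\varepsilon\alpha_k/(2A_k)$ for all $k$ and that $A_N\ge R^2/\varepsilon$. Theorem 2 then bounds the duality gap by $2\varepsilon$. By weak duality,

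$$
-g(\bar z_N)\le-\inf_{\mathbb R^m_+}g\le\inf_Qf\le f(x_N),
$$

so $x_N$ and $\bar z_N$ are $2\varepsilon$-solutions of (1) and (5). The same holds for the output of Algorithm 1 when $\delta_{k-1}\le\varepsilon/2$.

The growth of $A_N$ is as in [Gasnikov, Tyurin, 2019]. Suppose that (3) always holds with one constant $L\ge L_0$. Then every trial value $L_k\ge L$ is accepted, so $L_k\le2L$. For Algorithm 1 this gives $A_N\ge N/(2L)$. For Algorithm 2, (11) gives $A_1\ge1/(2L)$ and

$$
\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{\alpha_k}{2\sqrt{A_k}}=\frac1{2\sqrt{L_k}}\ge\frac1{\sqrt{8L}},
$$

so $A_N\ge(N+1)^2/(8L)$.

**Comparison with the earlier proof.** The inequality $h_k\ge0$ is equivalent to Corollary 1 of [Tyurin, 2020]. Together with the lemma it quotes [Gasnikov, Tyurin, 2019, Lemma 1], the earlier derivation has four steps:

1. Show that $u_k$ minimizes the Lagrangian of the auxiliary problem over $\widetilde Q$.
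2. Obtain a subgradient of its nonsmooth part that satisfies the first-order optimality condition. This rests on the subdifferential sum rule.
3. Transform that condition with the three-point identity for $V$.
4. Remove the term $\langle z_k,F(u_k)\rangle$ by complementary slackness.

Steps 2 and 3 recur in [Stonyakin et al., 2021, Lemma 3.2], which has no multipliers. Other proofs of the three-point lemma shorten these two steps but leave steps 1 and 4, because the lemma is stated for an exact minimizer. Line (10) replaces all four. The acceleration step (14) is the classical one, and it is shorter here because the comparison point and the multipliers never enter it.

Line (10) applies even when the conclusions of steps 1 and 4 are false. Suppose that at step $k$ the last inequality in (6) holds only up to an additive error $\eta_k$. Then the left side of (10) becomes $-\alpha_k\eta_k$, and the same line gives

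$$
h_k(x)\ge-\frac{\alpha_k\eta_k+V\big(u_k+t(x-u_k),u_k\big)}{t}\qquad\text{for every }t\in(0,1].
$$

**The statement.** Our formulation differs from the arXiv text of [Tyurin, 2020] in two places. In both we follow what the proof there actually uses, and the literal reading is false. The examples below use

$$
\widetilde Q=[-1,1],\quad f(x)=-x,\quad F(x)=x,\quad d(x)=x^2/2,\quad x_0=0,\quad L_0=1,\quad N=1,\quad\delta_0=\tfrac18 .
$$

Here $g(z)=|1-z|$, and $R^2=1/2$ is admissible. In both examples $L_1=1/2$, $\alpha_1=A_1=2$ and $x_1=u_1=0$, so the gap bound reads $g(\bar z_1)\le1/2$.

**Remark 1.** The printed fast method applies argdual to $V(\cdot,u_{k-1})+\alpha_k\psi_{\delta_{k-1}}(\cdot,y_k)$. Up to an additive constant, this is $\alpha_k$ times the objective in (12). The primal iterates are therefore the same, but the multiplier is $\tilde z_k=\alpha_kz_k$. The dual output must then be $A_N^{-1}\sum_k\tilde z_k$, whereas $A_N^{-1}\sum_k\alpha_k\tilde z_k$ is printed.

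With the exact model $f_\delta=f$, $\psi_\delta(x,y)=y-x$, the printed auxiliary objective is $x^2/2-2x$, and its unique multiplier is $\tilde z_1=2$. The printed output is $2$, and $g(2)=1>1/2$. The scaling in (12) gives $\bar z_1=1$ and a zero gap.

**Remark 2.** The original paper introduces $f$, $d$ and the model on $Q$, but evaluates them on $\widetilde Q$. The left inequality in (3) is indeed needed on $\widetilde Q$. In the example, the model $f_\delta(y)=|y|$, $\psi_\delta(x,y)=|x|-|y|$ is exact on $Q=[-1,0]$. Yet it admits the multiplier $z_1=0$, and $g(0)=1>1/2$.

## Conclusion

The convergence bounds for the primal–dual fast gradient method with a model follow from two applications of convexity. The first, on the segment from $u_k$ to an arbitrary point $x$, bounds the average auxiliary value $\bar v_N$ from above. The second, on the segment from $x_{k-1}$ to $u_k$, bounds it from below. The proof allows any norm and prox-function, adaptive constants $L_k$ and varying errors $\delta_k$, and its dual half serves the non-accelerated method without change.
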